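# HOW MUCH DO ROBUST SMOOTHERS OVERSMOOTH? SHARP COMPARISONS WITH THE NADARAYA–WATSON ESTIMATE

Claude

*Autonomous unpublished manuscript*

Kernel $M$-smoothers and the Nadaraya–Watson estimate share their leading bias term as the bandwidth tends to zero. We compare their smoothing biases, that is, the errors of their population versions, at an arbitrary fixed bandwidth. Let the errors be symmetric, and estimate the regression and scale curves simultaneously by Huber's Proposal 2. At the top of any peak the robust bias is then at most $1/(1-2\varepsilon^*)$ times the linear one, where $\varepsilon^*$ is the breakdown point. No equivariant smoother with this breakdown point has a smaller worst-case factor. Next let the regression curve be concave, the errors symmetric and unimodal, the scale curve constant, the design locally flat and the score of Huber type. The factor is then at most $1$ for the normal kernel, and at most $\pi$ for normal scale mixtures. In dimension two or more, with normal errors and a fixed scale parameter, it is unbounded for every symmetric kernel with lighter than normal tails. At the maximum of the curve it is at most $1.1511\ldots$ for every log-concave kernel. The three constants are best possible.

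*AMS subject classification.* 62G08, 62G35, 60E15.

*Key words and phrases.* Robust curve estimation, simultaneous $M$-estimation, smoothing bias, breakdown point, mean–median inequality.

**1. Introduction.** Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where $Y=m(X)+\sigma(X)\xi$. Here $X$ has density $f$, and $\xi$ is independent of $X$ with distribution function $F_0$. For a bounded kernel $K\ge0$ and a bandwidth $h$, let $W_{ni}$ be weights proportional to $K((X_i-x)/h)$ and summing to one. Härdle and Tsybakov (1988) estimate $(m(x),\sigma(x))$ by a solution $(m_n,\sigma_n)$ of

$$\sum_i W_{ni}\,\psi\Big(\frac{Y_i-m_n}{\sigma_n}\Big)=0,\qquad \sum_i W_{ni}\,\chi\Big(\frac{Y_i-m_n}{\sigma_n}\Big)=0. \tag{1.1}$$

They mention a conjecture that such smoothers flatten peaks more than linear ones do. They reject it because $m_n$ and the Nadaraya–Watson estimate have the same asymptotic bias.

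That comparison concerns windows over which $m$ varies much less than the noise. Moreover, the common bias term vanishes at a differentiable peak. In spectra and images a peak often rises well above the noise within a single window. We therefore ask by what factor robustness can multiply the smoothing bias, at any bandwidth and any noise level.

To state the question, let $U$ be independent of $\xi$ and have the *window law*

$$\mu(du)\propto K(u)f(x+hu)\,du .$$

Thus $\mu\propto K$ if $f$ is constant on the window, or if the weights are divided by $f(X_i)$. Put

$$D(u)=m(x)-m(x+hu),\qquad \tau(u)=\sigma(x+hu),\qquad V=D(U)+\tau(U)\xi .$$

For symmetric $F_0$ and fixed $h$, the weighted empirical distribution of the $Y_i$ converges to the law $F_h$ of $m(x)-V$. The population version of the Nadaraya–Watson estimate is $m(x)-b_0$, where $b_0=ED(U)$. That of an $M$-smoother with scale $s>0$ is $m(x)-b$, where

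$$E\psi\big((V-b)/s\big)=0. \tag{1.2}$$

The scale is either fixed, for instance $s=\sigma(x)$, or determined simultaneously by

$$E\chi\big((V-b)/s\big)=0. \tag{1.3}$$

We call $b_0$ and $b$ the *smoothing biases*. At a peak they are the heights lost by the two smoothers.

Simultaneous scale estimation turns out to limit $b/b_0$ by a function of the breakdown point alone (Theorem 1). With a fixed scale the answer depends on the kernel. For concave $m$ and homoscedastic unimodal errors, the conjecture is false for a normal window law in every dimension, and for symmetric unimodal window laws on the line (Theorem 2). In higher dimensions, every symmetric window law of bounded support admits concave curves on which the robust smoother is worse, by an unbounded factor if the scale is fixed (Theorem 3). At the summit of a concave curve the excess is small (Theorem 4).

Earlier comparisons known to us are asymptotic. Arias-Castro and Donoho (2009) compare the rates of median and linear filters near edges, and stress the role of the noise level. Welk and Weickert (2020) expand noiseless $M$-smoothers as the window shrinks.

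The closest inequalities come from probability. Kwapień (1994) deduced from Ehrhard's (1983) inequality that the median of a convex function of a normal vector is at most its mean; see also Valettas (2019). The normal case of Theorem 2(i) extends this to $M$-functionals and rests on the same idea. The case $d=1$ uses the quantile comparison of van Zwet (1979). The reduction to cones in Theorem 4 is in the manner of Grünbaum (1960). The breakdown bound, the constants $\pi$ and $1.1511\ldots$, and the failure for all lighter tails appear to be new.

Some questions remain. Apart from Theorem 1(ii), our results concern smoothing biases, and we do not compare finite-sample expectations or variances. Redescending scores are not covered. We do not know whether $\pi$ can be replaced by $1$ for the particular kernels $\exp(-|u|^p)$, $p<2$.

**2. Bias of $M$-smoothers at a fixed bandwidth.** Write $\psi_a(y)=\max\{-a,\min(y,a)\}$ and $y_\pm=\max(\pm y,0)$. The letters $Z$ and $Z_d$ denote standard normal variables in $\mathbb R$ and $\mathbb R^d$, and $\Phi,\varphi$ are the distribution function and density of $Z$. The following is assumed throughout.

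(A1) $F_0$ is continuous and symmetric, $\sigma>0$, and $E|D(U)|<\infty$.

*Proposal 2* is the choice $\psi=\psi_k$, $\chi=\psi_k^2-\beta$ with $0<\beta<k^2$. For continuous laws, (1.2)–(1.3) then have a unique solution [Huber (1964); Huber (1981), Section 6.4]. Put

$$\varepsilon^*=\frac{\beta}{k^2+\beta}.$$

Let $T$ be a functional on continuous laws that is equivariant under $y\mapsto\lambda y+c$, $\lambda>0$. We say that $T$ has *breakdown point at least* $\varepsilon_0\in(0,1/2)$ if

$$\Gamma(\varepsilon)=\sup\{|T(F)|:F([-1,1])\ge1-\varepsilon\}<\infty\quad\text{for all }\varepsilon<\varepsilon_0 .$$

THEOREM 1. *Let* (A1) *hold.*

(i) *For Proposal 2,*
$$-ED(U)_-\le(1-2\varepsilon^*)\,b\le ED(U)_+ .$$
*If $\mu$ is symmetric and $\tau$ is even, $D$ may be replaced here by its even part. In particular,*
$$0\le b\le \frac{b_0}{1-2\varepsilon^*} \tag{2.1}$$
*if $m\le m(x)$ on the window. The same holds if $m$ is concave, $\mu$ is symmetric and $\sigma$ is constant.*

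(ii) *Let $0<\delta<1$ and $\Delta=\big(4+\sqrt{\tfrac12\log(1/\delta)}\big)\big(\sum_iW_{ni}^2\big)^{1/2}$. With probability at least $1-\delta$ given the design, every solution of* (1.1) *for Proposal 2 satisfies, for both signs,*
$$(1-2\varepsilon^*-2\Delta)\,(m(x)-m_n)_\pm\le\sum_iW_{ni}\,(m(x)-m(X_i))_\pm+2k\Delta\sigma_n .$$

(iii) *Proposal 2 has breakdown point at least $\varepsilon^*$. Conversely, let $T$ have breakdown point at least $\varepsilon_0$, and let $C<1/(1-2\varepsilon_0)$. For every window law there are $F_0$ and Lipschitz curves $m,\sigma$ satisfying* (A1), *with $m$ maximal at $x$, such that*
$$m(x)-T(F_h)>Cb_0,\qquad b_0>0 .$$

Thus Proposal 2 attains the best possible trade-off between breakdown and the flattening of arbitrary peaks. For $k=1.5$ and $\beta=E\psi_k^2(Z)$ the factor is $2.06$. The example in (iii) uses bimodal errors and a varying scale curve. If $m$ has a known Lipschitz constant and $2\Delta<1-2\varepsilon^*$, part (ii) gives a confidence interval for $m(x)$. This interval needs no moments of $F_0$ and no regularity of $\sigma$.

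The next conditions lead to smaller factors.

(A2) $\psi$ is bounded, odd, nondecreasing, concave on $(0,\infty)$, and not identically zero.

(A3) $F_0$ is unimodal.

(A4) The support of $\mu$ is convex. On it, $D$ and $\tau$ are continuous, $D$ is convex, and $\tau(u)\le\tau(u')$ whenever $D(u)<D(u')$.

Condition (A2) covers Huber's scores and the sign function, which gives the local median. Condition (A4) says that $m$ is concave and that the noise is not larger where the curve is higher. It allows a constant scale curve. The upper bounds in Theorems 2 and 4 hold for *every* $s>0$, and hence also for any simultaneous scale.

THEOREM 2. *Let* (A1)–(A4) *hold and let $b$ solve* (1.2).

(i) *If $\mu$ is normal, or if $d=1$ and $\mu$ is symmetric and unimodal, then $b\le b_0$.*

(ii) *If $\mu$ is the law of $SZ_d$, with $S>0$ independent of $Z_d$, then $b\le\pi b_0$. For each $\psi$ and $F_0$, and with $\sigma\equiv s=1$, no smaller constant is valid for all $d$, $S$ and $m$.*

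*If $\mu$ is symmetric and $\sigma$ is constant, then also $b\ge0$.*

The constant in (i) cannot be lowered: $b=b_0$ when $\mu$ is symmetric, $\sigma$ is constant and $m$ is linear, and the case $d=1$ of Theorem 4 gives ratios arbitrarily close to $1$ with $b_0>0$.

THEOREM 3. *Let $d\ge2$, $F_0=\Phi$ and $\sigma\equiv1$. Suppose that $\mu$ is symmetric and $E\exp(c|U|^2)<\infty$ for all $c$.*

(i) *For each $\psi$ satisfying* (A2), *each fixed $s>0$ and each $C<\infty$, there is a smooth concave $m$ with $b_0>0$ and $b>Cb_0$.*

(ii) *For Proposal 2 there is a smooth concave $m$ with $b>b_0>0$.*

Compare (i) with (2.1). A smoother that is told the true scale can be worse than the linear one by an arbitrary factor, whereas Proposal 2 cannot. The examples do not have their maximum at $x$, and their biases are small in absolute terms.

COROLLARY 1. *Let $d\ge2$, $\mu(du)\propto\exp(-|u|^p)\,du$, $F_0=\Phi$ and $\sigma\equiv1$. Fix $s$, and let $\psi$ satisfy* (A2). *The supremum of $b/b_0$ over concave $m$ with $0<b_0<\infty$ is at most $\pi$ if $0<p<2$, at most $1$ if $p=2$, and infinite if $p>2$.*

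Indeed, for $p\le2$ the function $\exp(-y^{p/2})$ is completely monotone, so $\mu$ is a normal scale mixture.

We finally consider the summit of a concave curve. For $1\le N<\infty$ let $R_N$ have distribution function $y^N$ on $[0,1]$. Let $R_\infty$ have distribution function $e^y$ on $(-\infty,0]$. Define

$$C_N=\sup_{\rho<\operatorname{med}R_N}\frac{\operatorname{med}R_N-\rho}{E(R_N-\rho)_+}.$$

Elementary maximization gives $C_1=1$, $C_2=1.084\ldots$ and

$$C_\infty=\max_{y>\log2}\frac{y-\log 2}{y-1+e^{-y}}=1.1511\ldots .$$

THEOREM 4. *Let* (A1)–(A4) *hold, let $b$ solve* (1.2), *and let $m\le m(x)$ on the window. If $\mu$ has a log-concave density, then $b\le C_\infty b_0$. If the power $1/(N-d)$ of this density is concave on its support for some $N>d$, or if $\mu$ is uniform and $N=d$, then $b\le C_Nb_0$.*

*For each $\psi$ and $F_0$, and with $\sigma\equiv s=1$, the constant $C_d$ is best possible for the uniform law on the unit ball. Moreover $C_d\to C_\infty$ as $d\to\infty$.*

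No symmetry of $\mu$ is needed here. The theorem covers every log-concave kernel combined with every log-concave design, including boundary points.

**3. Preliminary lemmas.** For any random variable $V$,

$$E\psi_a(V-t)=\int_{t-a}^{t+a}P(V>y)\,dy-a. \tag{3.1}$$

LEMMA 1. *Let $V=W+G$, where $W$ is symmetric and $G$ is integrable, with arbitrary dependence. For $t\ge0$ and $a>0$,*
$$t\{1-2P(V<t-a)\}\le EG_+-E\psi_a(V-t).$$

PROOF. We have $\int\{I(V>y)-I(W>y)\}_+\,dy=G_+$. By the symmetry of $W$, therefore,
$$\int_{-t-a}^{t+a}P(V>y)\,dy\le t+a+EG_+ .$$
The part of this integral over $[-t-a,t-a]$ is at least $2tP(V\ge t-a)$. Subtract it and use (3.1). $\square$

The next lemma removes the noise and the score from the problem.

LEMMA 2. *Let* (A1)–(A4) *hold.*

(a) *Suppose that*
$$E\psi_a(D(U)-t)\le0\quad\text{for all }a>0. \tag{3.2}$$
*Then $b\le t$ for every $s>0$. If $\mu$ is symmetric and $\sigma$ is constant, then $b\ge0$.*

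(b) *Let $\sigma\equiv s=1$ and $P(D(U)>t)>1/2$. If $D$ is replaced by $\lambda D$ with $\lambda$ large, then $b>\lambda t$.*

PROOF. We use two classical facts, due to Wintner and Khintchine [see Dharmadhikari and Joag-Dev (1988), Chapter 1]. Convolution preserves symmetric unimodality. Every continuous symmetric unimodal law is a mixture of uniform laws on intervals $[-a,a]$.

Normalize $\psi(\infty)=1$. By (A2), $\psi(y)=E\operatorname{sign}(y+A)$ for a symmetric unimodal $A$, which we take independent of $\xi$. For $r>0$ put
$$\Psi_r(y)=E\psi\big((y+r\xi)/s\big)=E\operatorname{sign}(y+sA+r\xi).$$
By the two facts, $\Psi_r$ is a mixture of the functions $\psi_a/a$. For $y>0$ it equals $P(|sA+r\xi|<y)$. This is nonincreasing in $r$, since $P(|sA+c|<y)$ is nonincreasing in $|c|$.

We claim that
$$E\psi\big((V-t)/s\big)=E\Psi_{\tau(U)}(D(U)-t)\le0.$$
This is clear if $D(U)\le t$ a.s. Otherwise (3.2) shows that $D$ takes values on both sides of $t$. Put $r=\sup\{\tau(u):D(u)<t\}$. By (A4), $r$ is finite and $\tau(u)\ge r$ wherever $D(u)>t$. Hence $\Psi_{\tau(u)}(D(u)-t)\le\Psi_r(D(u)-t)$ for all $u$, and the claim follows from (3.2).

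Suppose now that $b>t$. By monotonicity, $\psi((V-t)/s)=\psi((V-b)/s)$ a.s., and both have mean zero. Since $\psi>0$ on $(0,\infty)$, the continuous law of $V$ has no mass in $(t,b)$ but has mass on both sides of this interval. This is impossible, because its support is the closure of a continuous image of the connected set $\operatorname{supp}\mu\times\operatorname{supp}F_0$. Thus $b\le t$.

If $\mu$ is symmetric and $\sigma$ is constant, let $\theta$ be a subgradient of $D$ at $0$. Then $V\ge\theta\cdot U+\sigma\xi$, which is symmetric. So $E\psi(V/s)\ge0$, and the same argument gives $b\ge0$.

For (b), Fatou's lemma gives
$$\liminf_{\lambda\to\infty}E\psi\big(\lambda(D(U)-t)+\xi\big)\ge2P(D(U)>t)-1>0.\qquad\square$$

LEMMA 3. *Let $q$ be convex and nondecreasing on $\mathbb R$, and let $H=q(Z)$ be integrable. For $a>0$ put*
$$\omega=E\psi_a(H)/a,\qquad A_+=E(H-a)_+,\qquad A_-=E(-H-a)_+,$$
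*so that $EH=a\omega+A_+-A_-$.*

(a) *If $\omega\ge0$, then $A_-\le(1-\omega)A_+$, and hence $EH\ge\omega(a+A_+)$.*

(b) *If $\omega\le0$, then $-EH\le\frac\pi2|\omega|\,(a+A_++A_-)$.*

PROOF. First let $q$ be affine with positive slope. By scaling we may take the slope to be one.

In case (a), $H=\nu+Z$ with $\nu\ge0$. The function $L(y)=E(y+Z)_+=\int_{-\infty}^y\Phi$ is increasing and log-concave, and $L(a)-L(-a)=a$. We have
$$A_+=L(\nu-a),\qquad A_-=L(-\nu-a),\qquad a(1-\omega)=L(a-\nu)-L(-a-\nu).$$
By log-concavity,
$$\frac{a(1-\omega)}{A_-}=\frac{L(a-\nu)}{L(-a-\nu)}-1\ge\frac{L(a)}{L(-a)}-1=\frac a{L(-a)}\ge\frac a{A_+}.$$

In case (b), $H=-\nu+Z$ with $\nu\ge0$. Put $e(y)=E|y+Z|$. Then $e'=2\Phi-1$, $e''=2\varphi$ and $e=ye'+e''$. For $y\ge0$,
$$(e'^2+e''^2)'=2e''(e'-ye'')\ge0,$$
because $e'$ is concave there and $e'(0)=0$. Hence
$$(ee')'=e'^2+ee''\ge e'^2+e''^2\ge e''(0)^2=2/\pi .$$
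It follows that $e(y)^2-2y^2/\pi$ is nondecreasing on $[0,\infty)$. Now $2\psi_a(y)=|y+a|-|y-a|$ and $2\max(|y|,a)=|y+a|+|y-a|$, while $a+A_++A_-=E\max(|H|,a)$. Therefore
$$a|\omega|\,(a+A_++A_-)=\tfrac14\{e(\nu+a)^2-e(|\nu-a|)^2\}\ge2a\nu/\pi,$$
which is (b).

For general $q$, rewrite (b) as
$$\big(1-\tfrac\pi2|\omega|\big)A_-\le\big(1+\tfrac\pi2|\omega|\big)A_++\big(\tfrac\pi2-1\big)a|\omega|. \tag{3.3}$$
Both assertions are immediate if $A_-=0$ or $q$ is constant. Otherwise $q$ takes the values $-a$ and $a$. Let $\ell$ be the secant through the corresponding points. Then $q\le\ell$ between these points and $q\ge\ell$ elsewhere. In obvious notation,
$$\omega\le\omega^\ell,\qquad A_-\le A_-^\ell,\qquad A_+\ge A_+^\ell .$$
These inequalities transfer (a) from $\ell$ to $q$.

Now let $\omega\le0$. If $\omega^\ell\ge0$, then $A_-\le A_-^\ell\le A_+^\ell\le A_+$, and (3.3) holds. If $\omega^\ell<0$, then $|\omega|\ge|\omega^\ell|$. In that case (3.3) is trivial when $\pi|\omega|\ge2$, and otherwise follows from (3.3) for $\ell$. $\square$

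LEMMA 4. *Let $d$ and $\mu$ be as in Theorem 3, and let $\delta>0$. There are a unit vector $v$ and a smooth convex function $g\ge0$ such that*
$$g(0)=0,\qquad Eg(U)=1,\qquad Eg(U)^2<\infty,\qquad E[(v\cdot U)^2g(U)]\le\delta^2 .$$

PROOF. Put $\Lambda(\lambda)=Ee^{\lambda\cdot U}=E\cosh(\lambda\cdot U)\ge1$. Let $\lambda_r$ maximize $\Lambda$ on the sphere of radius $r$, and let $v$ be a unit vector orthogonal to $\lambda_r$. The second derivative of $t\mapsto\Lambda(\lambda_r\cos t+rv\sin t)$ at $0$ is nonpositive. Together with the convexity of $\log\Lambda$, this gives
$$\frac{E[(v\cdot U)^2\cosh(\lambda_r\cdot U)]}{\Lambda(\lambda_r)}\le\frac{\lambda_r\cdot\nabla\log\Lambda(\lambda_r)}{r^2}\le\frac{\log\Lambda(2\lambda_r)}{r^2}.$$
Since $2\lambda_r\cdot u\le c|u|^2+r^2/c$ for every $c>0$, the right side tends to zero as $r\to\infty$. Also $\Lambda(\lambda_r)\to\infty$. Take $g(u)=\{\cosh(\lambda_r\cdot u)-1\}/\{\Lambda(\lambda_r)-1\}$ with $r$ large. $\square$

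**4. Proof of Theorem 1.** (i) The variable $\psi_k((V-b)/s)$ has mean zero and variance $\beta$. By Cantelli's inequality,
$$P(V\le b-ks)\le\frac\beta{k^2+\beta}=\varepsilon^*. \tag{4.1}$$
If $b\ge0$, apply Lemma 1 with $t=b$, $a=ks$, $W=\tau(U)\xi$ and $G=D(U)$. Since $E\psi_{ks}(V-b)=0$, we obtain $(1-2\varepsilon^*)b\le ED(U)_+$. For $b<0$ this is trivial. The lower bound follows on replacing $V$ by $-V$.

If $\mu$ is symmetric and $\tau$ is even, move the odd part of $D$ from $G$ to $W$. The new $W$ is still symmetric, because $(U,\xi)$ and $(-U,-\xi)$ have the same law. In both situations covered by (2.1) we have $G\ge0$ and $EG=b_0$.

(ii) Condition on the design. Let $F_n$ be the weighted empirical distribution function of the $Y_i$, let $\bar F=EF_n$, and let $w^2=\sum_iW_{ni}^2$. After symmetrization and ordering of the $Y_i$, Doob's $L^2$ inequality gives $E\|F_n-\bar F\|_\infty\le4w$. Changing $Y_i$ changes this norm by at most $W_{ni}$. By the bounded differences inequality [McDiarmid (1989)], $\|F_n-\bar F\|_\infty\le\Delta$ with probability at least $1-\delta$.

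Fix a sample with this property and a solution with $t=m(x)-m_n\ge0$. Put $a=k\sigma_n$. Let $V=m(x)-Y'$, where $Y'$ has law $\bar F$. Then $V$ is the sum of a symmetric variable and a variable $G$ that equals $m(x)-m(X_i)$ with probability $W_{ni}$. Inequality (4.1), applied to $F_n$, gives $P(V<t-a)\le\varepsilon^*+\Delta$. Formula (3.1) gives $|E\psi_a(V-t)|\le2a\Delta$. Lemma 1 now yields the assertion for the positive part. The negative part is treated in the same way.

(iii) The value $\varepsilon^*$ is classical [Huber (1981), Section 6.6]; we check it for our definition. Suppose that $F_j([-1,1])\ge1-\varepsilon$ and that the solutions $(t_j,s_j)$ satisfy $|t_j|\to\infty$. Along a subsequence, either $s_j\to\infty$ or $s_j$ is bounded. In both cases, along a further subsequence, $\psi_k((y-t_j)/s_j)$ tends to a constant $z$ uniformly in $|y|\le1$. The two equations give $(1-\varepsilon)|z|\le\varepsilon k$ and
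$$\beta\le(1-\varepsilon)z^2+\varepsilon k^2\le k^2\varepsilon/(1-\varepsilon).$$
Hence $\varepsilon\ge\varepsilon^*$.

For the converse, choose $0<\varepsilon_1<\varepsilon_2<\varepsilon_0$ with $C<1/(1-2\varepsilon_1)$, and a small $\delta>0$. Choose $r_1<r_2$ with $P(|U|\le r_1)=2\varepsilon_1$ and $P(r_1<|U|<r_2)\le\delta$. Let $m(x)=0$, and set
$$(D,\tau)=(0,1)\ \text{ for }|u|\le r_1,\qquad (D,\tau)=(1,\delta)\ \text{ for }|u|\ge r_2,$$
with linear interpolation in $|u|$. Let $F_0$ be continuous and symmetric with $P(\,\big||\xi|-1\big|\le\delta)=1$. For small $\delta$,
$$P(|V-1|\le2\delta)\ge\varepsilon_1+(1-2\varepsilon_1-\delta)\ge1-\varepsilon_2 .$$
By equivariance, $m(x)-T(F_h)\ge1-2\delta\,\Gamma(\varepsilon_2)$. On the other hand $0<b_0\le1-2\varepsilon_1$. The assertion follows for small $\delta$. $\square$

**5. Proof of Theorem 2.** By Lemma 2(a), the upper bounds follow from (3.2) with $t=b_0$ and $t=\pi b_0$, respectively. That lemma also gives $b\ge0$. Fix $a>0$.

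Ehrhard's inequality implies that the quantile function of a convex function of a normal vector, composed with $\Phi$, is convex [Ehrhard (1983); Valettas (2019), Lemma 2.2]. Such a variable therefore has the law of $q(Z)$ with $q$ convex and nondecreasing.

*Normal $\mu$.* Apply Lemma 3(a) to $H=q(Z)-b_0$. Since $EH=0$, we cannot have $\omega>0$. This is (3.2).

*The case $d=1$.* The quantity $E\psi_a(D(U)-ED(U))$ is continuous under convergence of $D(U)$ in law and in mean. We may therefore condition $U$ on a bounded symmetric interval and replace $D$ by a maximum of finitely many tangents. We may then smooth $D$, add a small multiple of $u^2$, and add a small independent normal variable to $U$. So we can assume that $\mu$ has a continuous, positive, symmetric unimodal density $f_\mu$, and that $D$ is smooth, strictly convex and tends to infinity in both directions.

Let $Q$ be the quantile function of $D(U)$, and write $\{D\le Q(p)\}=[l_p,r_p]$. This interval has $\mu$-measure $p$, and
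$$\frac1{Q'(p)}=\frac{f_\mu(l_p)}{|D'(l_p)|}+\frac{f_\mu(r_p)}{|D'(r_p)|}.$$
For $p<1/2$,
$$P(U\le l_{1-p})\le p\le P(U\ge l_p)=P(U\le-l_p).$$
Thus $l_{1-p}\le-l_p$. Since also $l_{1-p}\le l_p$, we get $f_\mu(l_{1-p})\le f_\mu(l_p)$. By convexity, $|D'(l_{1-p})|\ge|D'(l_p)|$. The right endpoints behave in the same way, so $Q'(1-p)\ge Q'(p)$.

Put $y_1(p)=Q(1-p)-b_0$ and $y_2(p)=b_0-Q(p)$. The difference $y_1-y_2$ is nonincreasing on $(0,1/2)$ and has integral zero. Hence $y_1(p_0)=y_2(p_0)=y_0>0$ for some $p_0\in(0,1/2)$, and
$$y_1\ge y_2\ge y_0\ \text{ for }p<p_0,\qquad -y_0\le y_1\le y_2\le y_0\ \text{ for }p>p_0 .$$
The odd function $\zeta(y)=\psi_a(y)-yI(y_0\le a)$ is nondecreasing on $[-y_0,y_0]$ and nonincreasing on $[y_0,\infty)$. Therefore
$$E\psi_a(D(U)-b_0)=E\zeta(D(U)-b_0)=\int_0^{1/2}\{\zeta(y_1)-\zeta(y_2)\}\,dp\le0 .$$

*Normal scale mixtures.* Let $\theta$ be a subgradient of $D$ at $0$. Given $S=r$, the variable $D(U)$ has the law of $q_r(Z)$, with $q_r$ convex and nondecreasing. Since $D(u)\ge\theta\cdot u$, comparison of quantiles gives $q_r(z)\ge\alpha z$, where $\alpha=r|\theta|$.

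The function $M(r)=ED(rZ_d)$ is convex and even in $r$ and vanishes at $0$. So it is nonnegative and nondecreasing for $r\ge0$. Put $t=\pi b_0=\pi EM(S)\ge0$ and
$$M^*(r)=E\max(\alpha Z,t+a)\ge t+a .$$
The function $M^*$ is also nondecreasing. Let $\omega(r)$ and $A_\pm$ be the quantities of Lemma 3 for $H=q_r(Z)-t$. We shall prove that
$$\omega(r)\le\frac{\pi M(r)-t}{\pi M^*(r)-t}. \tag{5.1}$$

Suppose first that $\omega>0$. We have $a+A_+\ge a+E(\alpha Z-t-a)_+=M^*-t$. So Lemma 3(a) gives $M-t\ge\omega(M^*-t)$. Since $\omega\le1$,
$$\pi M-t=\pi(M-t)+(\pi-1)t\ge\omega(\pi M^*-t).$$

If $\omega\le0$ and $\pi M\ge t$, then (5.1) is trivial.

It remains to treat $\omega\le0$ and $\pi M<t$. From $t-M=a|\omega|+A_--A_+$ we get $A_+\le A_-+a-(t-M)$. Lemma 3(b) then gives
$$t-M\le|\omega|\big\{\pi(a+A_-)-\tfrac\pi2(t-M)\big\}. \tag{5.2}$$
Next,
$$A_-\le E(t-a-\alpha Z)_+=E\max(\alpha Z,t-a)=M^*-\int_{t-a}^{t+a}P(\alpha Z\le y)\,dy\le M^*-a,$$
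where the last step uses $t\ge0$. Also $\frac\pi2(t-M)\ge\frac12(\pi-1)t\ge t$. Thus (5.2) yields
$$t-\pi M\le t-M\le|\omega|(\pi M^*-t),$$
and (5.1) is proved.

The numerator in (5.1) is nondecreasing in $r$ and has mean zero under the law of $S$. The reciprocal of the denominator is positive, bounded and nonincreasing. By Chebyshev's association inequality, $E\omega(S)\le0$. This is (3.2) with $t=\pi b_0$.

*Sharpness of $\pi$.* Fix $t>0$ and $p$ with $1-1/(2\Phi(t))<p<1$. Let $S$ equal $1+\eta$ with probability $p$, and $1$ otherwise. For $u=(u_1,u')\in\mathbb R\times\mathbb R^{d-1}$ put
$$D(u)=\max\Big\{u_1,\ t+\eta^{-2}\Big(\frac{|u'|}{\sqrt{d-1}}-1-\eta\Big)\Big\}.$$
This function is convex, and $D(0)=0$ for small $\eta$. Let $d\to\infty$ and then $\eta\to0$. Then $D(U)$ converges in law, with convergence of means, to a variable that equals $\max(Z,t)$ with probability $p$ and $Z$ otherwise.

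The limit has mean $pE\max(Z,t)$. It exceeds any $t'<t$ with probability at least $1-(1-p)\Phi(t)>1/2$. By Lemma 2(b), a valid constant is therefore at least $t/\{pE\max(Z,t)\}$. Let $p\downarrow1-1/(2\Phi(t))$ and then $t\downarrow0$. The bound tends to $1/(2\varphi(0)^2)=\pi$. $\square$

**6. Proof of Theorem 3.** Put $\Psi^s(y)=E\psi((y+Z)/s)$ and $w_s=(\Psi^s)'$. The function $\Psi^s$ is odd. The function $w_s$ is positive and vanishes at infinity. Moreover $|w_s'|\le c_1$, where $c_1=\|\psi\|_\infty\int|\varphi''|$ does not depend on $s$.

Take $v$ and $g$ from Lemma 4, and for $R,\eta>0$ put
$$D(u)=R\,v\cdot u+\eta g(u).$$
Then $m$ is smooth and concave, and $b_0=\eta$. By symmetry, $E\Psi^s(Rv\cdot U)=0$. By the Cauchy–Schwarz inequality, $E[|v\cdot U|g(U)]\le\delta$. A Taylor expansion now gives
$$
\begin{aligned}
E\psi\big((V-Cb_0)/s\big)&=\eta\,E\big[w_s(Rv\cdot U)(g(U)-C)\big]+O(\eta^2)\\
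&\ge\eta\,\big\{w_s(0)-c_1R\delta-C\,Ew_s(Rv\cdot U)\big\}+O(\eta^2),
\end{aligned}\tag{6.1}
$$
with a remainder that is uniform in $s$. If the left side is positive, then $b>Cb_0$.

(i) We may assume $C>0$. Since $\mu$ has a density, $\sup_{|v|=1}P(|v\cdot U|\le y)\to0$ as $y\downarrow0$. Hence $\sup_{|v|=1}Ew_s(Rv\cdot U)\to0$ as $R\to\infty$. Choose $R$ so that this supremum is less than $w_s(0)/C$. Then choose $\delta$ so that the braces in (6.1) are positive. Finally take $\eta$ small.

(ii) Take $R=C=1$. We first locate the simultaneous scale $s$. The density of $V$ is at most $\varphi(0)<1/2$, so by (1.3)
$$1-\beta/k^2\le P(|V-b|<ks)\le ks .$$
Since $\psi_k$ is a contraction, for small $\eta$ we also have
$$\beta=\operatorname{var}\psi_k\big((V-b)/s\big)\le s^{-2}\operatorname{var}V\le s^{-2}(E|U|^2+2).$$
Thus, once $\eta$ is small, $s$ lies in a compact set $J\subset(0,\infty)$ that does not depend on $v$ or $g$.

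Here $w_s(y)=s^{-1}P(|y+Z|\le ks)$, which is jointly continuous and strictly decreasing in $|y|$. By compactness,
$$\min_{s\in J,\ |v|=1}\{w_s(0)-Ew_s(v\cdot U)\}>0 .$$
Choose $\delta$ with $c_1\delta$ below this minimum, and then $\eta$ small. The left side of (6.1) is then positive for all $s\in J$. $\square$

**7. Proof of Theorem 4.** Let $G(y)=P(D(U)\le y)$, and put $N=\infty$ in the log-concave case. By Prékopa (1973) and Borell (1975), $\log\mu(\cdot)$, respectively $\mu(\cdot)^{1/N}$, is concave under Minkowski averaging of convex sets of positive measure. Since $D$ is convex, $\log G$, respectively $G^{1/N}$, is concave on $\{G>0\}$.

Fix $a>0$ and let $t$ solve $E\psi_a(D(U)-t)=0$. By (3.1), this means $\int_IG=a$, where $I=[t-a,t+a]$. By Lemma 2(a) and monotonicity in $t$, it suffices to show that $t\le C_Nb_0$.

If $G(t-a)=0$, then $\psi_a(D(U)-t)\le D(U)-t$ a.s., so $t\le b_0$. This is enough, because letting $\rho\to-\infty$ shows that $C_N\ge1$.

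Suppose that $G(t-a)>0$. Since $D\ge0$, we have $I\subset[0,\infty)$. Let $\ell$ be the secant of $G^{1/N}$, or of $\log G$, through the endpoints of $I$. Its slope is positive. Otherwise concavity would force $G=1$ on $I$, contrary to $\int_IG=a$. For $c\ge0$ put
$$G_c=\min\{1,(\ell+c)_+^N\},\qquad\text{respectively}\qquad G_c=\min\{1,e^{\ell+c}\}.$$
By concavity, $G_0\le G$ on $I$, and $G_c\ge G$ outside $I$. Choose $c\ge0$ with $\int_IG_c=a$. The function $G_c$ is the distribution function of $\lambda(R_N-\rho)$ for some $\lambda>0$ and some real $\rho$. Therefore
$$b_0=\int_0^\infty(1-G)\ge\int_0^\infty(1-G_c)=\lambda E(R_N-\rho)_+ . \tag{7.1}$$

The function $G_c$ is continuous, and it is convex until it reaches $1$. If $G_c(t)>1/2$, it would follow that $G_c(t+y)+G_c(t-y)\ge1$ for all $y\ge0$, with strict inequality for small $y$. This contradicts $\int_IG_c=a$. Hence $G_c(t)\le1/2$, that is,
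$$0<t\le\lambda(\operatorname{med}R_N-\rho). \tag{7.2}$$
Together, (7.1) and (7.2) give $t\le C_Nb_0$.

For sharpness let $U$ be uniform on the unit ball, so that $|U|$ has the law of $R_d$. We have $\operatorname{med}R_d=2^{-1/d}\ge d/(d+1)=ER_d$. The supremum defining $C_d$ may therefore be restricted to $\rho\ge0$. For such $\rho$ take $D(u)=(|u|-\rho)_+$. This function is convex and nonnegative, vanishes at $0$, and has mean $E(R_d-\rho)_+$. It exceeds every $t<\operatorname{med}R_d-\rho$ with probability greater than $1/2$. Lemma 2(b) shows that $C_d$ cannot be lowered.

Since the uniform law is log-concave, it follows that $C_d\le C_\infty$. Finally, $d(R_d-1)$ converges in law to $R_\infty$, and the medians converge as well. As these variables are nonpositive, the denominators in the definition of $C_d$ converge too. Hence $\liminf_dC_d\ge C_\infty$. $\square$
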